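\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\VMC}{V_{\mathrm{MC}}}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The minimax variance reduction of hybrid spherical-radial decompositions, with application to constrained Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid infinite-dimensional spherical-radial decomposition (hiSRD) of Wang and Stadler estimates a Gaussian probability by integrating exactly along rays in a subspace and sampling the remaining variables. We determine how much variance reduction it can guarantee, under independent sampling, when the subspace and its dimension are chosen optimally for the constraint. Consider convex constraints that depend on $n\ge2$ linear functionals of the random field and fail with probability $q\le 1/4$. The worst-case ratio of the best hybrid variance to the Monte Carlo variance is
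\[
2\Phi\big(-\log(1/q)/\sqrt n\big)+O\big(\log n/\sqrt n\big),
\]
uniformly in $q$, where $\Phi$ is the standard normal distribution function. The order of the error term cannot be improved. We also find the exact exponential rate of the ratio when $\sqrt n\ll\log(1/q)=O(n)$. The lower bounds come from an orthant and hold for all subspaces at once. The leading term and the rate are attained by the ordinary spherical-radial decomposition, for which we show that half-spaces are exactly the worst convex sets. We also give a Gaussian process regression problem with $n$ observations in which, for fixed $q$, no subspace removes more than a fraction $O(\log^{3/2}n/\sqrt n)$ of the Monte Carlo variance.
\end{abstract}

\section{Introduction}
This paper concerns the estimation of probabilities
\begin{equation}\label{eq:phi}
\varphi=\P(g(\xi)\le0),
\end{equation}
where $g$ is convex and $\xi$ is a Gaussian random field. Such probabilities must be evaluated at each iterate of a chance-constrained optimization. We fix the decision variable and omit it. The field has an expansion
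\begin{equation}\label{eq:expansion}
\xi=\bar\xi+\sum_{k=1}^\infty y_k\phi_k
\end{equation}
with independent standard normal $y_k$. Here $(\phi_k)$ may be any orthonormal basis of the Cameron--Martin space, for instance the Karhunen--Lo\`eve basis.

Wang and Stadler \cite{WS} write $(y_1,\dots,y_K)$ in polar coordinates, integrate exactly over the radius, and sample the direction together with the remainder of the series. Their estimator, hiSRD, is unbiased for every $K$ and every basis. They also prove that redundant dimensions destroy the variance advantage of the ordinary spherical-radial decomposition (SRD) at the rate $K^{-1/2}$. Since the hybrid method has no truncation bias, one is free to choose a small subspace that is tailored to $g$, and one may hope to escape the degeneration in this way. We determine how far this can succeed.

\subsection{Approach}
We treat the choice of subspace as a game. An adversary picks a convex constraint that depends on $n$ linear functionals of $\xi$ and has failure probability $q=1-\varphi\le1/4$. The user sees the constraint and then picks the basis and $K$ at no cost. The payoff is the ratio of the hybrid variance to the Monte Carlo variance, and $\Q(n,q)$ denotes the value of the game. With $\ell=\log(1/q)$, Theorem~\ref{thm:main} gives the following behavior as $n\to\infty$.
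\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
rarity of failure & minimax variance ratio\\ \hline
$\ell=O(\log n)$ & $1-\Q\asymp \log n/\sqrt n$\\
$\log n\ll\ell\ll\sqrt n$ & $1-\Q\sim\sqrt{2/\pi}\;\ell/\sqrt n$\\
$\ell/\sqrt n\to\kappa\in(0,\infty)$ & $\Q\to2\Phi(-\kappa)$\\
$\sqrt n\ll\ell\ll n$ & $\log\Q\sim-\ell^2/(2n)$\\
$\ell/n\to\beta\in(0,\infty)$ & $\log\Q\sim-nJ(\beta)$, with $J$ as in \eqref{eq:J}
\end{tabular}
\end{center}
For example, a halving of the variance can be guaranteed only once $\log(1/q)$ reaches about $0.67\sqrt n$.

The lower bounds on $\Q$ rest on a trace inequality. A subspace of dimension $K\le n$ captures on average at most a fraction $K/n$ of the variance of $n$ independent constraints. Reducing $K$ increases the relative fluctuation $K^{-1/2}$ of the radius, but not by enough to make up for this loss. The upper bounds rest on a comparison of an arbitrary convex set with a half-space.

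\subsection{Related literature}
The SRD is also known as directional simulation \cite{Deak,Bjerager}; see \cite{AH,HSW} for its use with chance constraints. It is known to perform poorly on flat boundaries in high dimensions, and experiments with many half-spaces are reported in \cite{OMC}. Adapting the direction of exact integration to the integrand is studied for preintegration in \cite{LO}.

The closest results are \cite[Thm.~2.2]{WS} and \cite[Lem.~3.2]{HSW}. The former bounds the advantage of a $K$-dimensional SRD by $C/\sqrt K$ when the random vector has a fixed finite rank. It shows that a large $K$ is a poor choice, but does not limit what the best choice achieves. The latter, due to Henrion, Stadler and Wechsung, bounds the variance ratio of the SRD by $1-F_{\chi_n}(\rho_{\inf})/\varphi$, where $\rho_{\inf}$ is the distance from the mean to the boundary. For a half-space in high dimension, this bound stays near one until $\ell$ is about $n/2$. We show that the true threshold is $\ell\asymp\sqrt n$ and that no hybrid lowers it.

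Two of our arguments have precedents elsewhere. The comparison with a half-space uses the spherical isoperimetry argument of Landau and Shepp \cite{LS}. The first row of the table uses a dichotomy between a steep radial profile and an influential direction. It is modeled on the use of the Kahn--Kalai--Linial theorem \cite{KKL} by O'Donnell and Wimmer \cite{OW}. For convex sets in Gaussian space, radial density increments were studied by De and Servedio \cite{DS}. De, Nadimpalli and Servedio \cite{DNS} proved an analogue of \cite{KKL} for symmetric convex sets, with a square root on the logarithm that they conjectured to be unnecessary. We need a statement of this type without symmetry and without the square root, and prove it in Appendix~\ref{app:rankone}. Clustering the normals of a convex set, as we do there, also underlies \cite{DNOS}.

\subsection{Contributions and limitations}
For $n\ge2$ and $q\le1/4$, the contributions are as follows.
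(1) We determine the minimax variance ratio of hiSRD over all subspaces, up to an additive error of optimal order.
(2) We determine its exponential rate for $\sqrt n\ll\ell=O(n)$.
(3) We prove that half-spaces maximize the SRD variance among convex sets of given probability.
(4) We exhibit the same obstruction in a regression problem whose constraint is not discretized.

The results have three limitations.
(1) The minimax bounds describe the worst case. On particular sets a good subspace can be far better: for a cylinder over a centered $K$-dimensional ball, it gives zero variance.
(2) We treat Gaussian fields and independent samples of the probability estimator. Gradient estimators and quasi-Monte Carlo sampling are not covered.
(3) For $\ell=O(\log n)$ we obtain the order of $1-\Q$, but not its leading constant.

\subsection{Examples}
The lower bounds come from the following two examples, which are analyzed in Sections~\ref{sec:minimax} and~\ref{sec:gpr}.

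\begin{example}[Independent bound constraints]\label{ex:orthant}
Let $\xi_1,\dots,\xi_n$ be independent standard normal functionals of the field, and require $\xi_j\le b_n$ for all $j$, where $\Phi(b_n)^n=1-q$. The feasible set is the orthant $(-\infty,b_n]^n$.
\end{example}

\begin{example}[Gaussian process regression]\label{ex:gpr}
Take the centered prior on $[0,1]$ with kernel $\sigma^2\min\{x,x'\}$, and condition on noiseless observations equal to zero at $x=j/n$, $j=1,\dots,n$. Require the posterior path to stay above a constant on all of $[0,1]$. The constant is chosen so that this fails with probability $q$. This is a joint chance constraint of the kind in \cite[Ex.~1.2]{WS}.
\end{example}

\subsection{Notation}
The letters $c,C$ denote positive universal constants that may change from line to line. We write $\bPhi=1-\Phi$, and $F_{\chi_K}$, $f_{\chi_K}$ for the distribution function and density of the chi distribution. Throughout, $n\ge2$, $0<q\le1/4$, and
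\[
\ell=\log(1/q),\qquad \lambda=\log(n/q),\qquad b=\bPhi^{-1}(q)>2/3 .
\]
For $t>0$ and $s\ge0$ we use the standard estimates
\begin{equation}\label{eq:mills}
\frac{t\,\Phi'(t)}{1+t^2}\le\bPhi(t)\le\tfrac12e^{-t^2/2},\qquad \bPhi(t+s)\le e^{-st}\,\bPhi(t).
\end{equation}
They imply
\begin{equation}\label{eq:b}
b^2\ge c\ell,\qquad \ell-\log\ell-C\le b^2/2\le\ell .
\end{equation}

\section{Minimax variance of the hybrid decomposition}
In this section, we reduce the choice of a subspace to the choice of a matrix and state the main result.

\subsection{Review of the hybrid estimator}
Suppose that the constraint depends on the field through $n$ continuous linear functionals. For $M$ affine constraints one can take $n=M$. After centering and whitening, and after adding functionals if the covariance is singular, they form a standard normal vector in $\R^n$. We again call it $\xi$. The feasible set is then a closed convex set $A\subset\R^n$ with $\P(\xi\notin A)=q$. Let $\mathcal C(n,q)$ be the class of these sets.

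Cutting \eqref{eq:expansion} after $K\ge1$ terms gives a \emph{splitting}
\begin{equation}\label{eq:split}
\xi=Ly+z,\qquad L\in\R^{n\times K},\quad LL^T\preceq I_n,
\end{equation}
with independent $y\sim\mathcal N(0,I_K)$ and $z\sim\mathcal N(0,I_n-LL^T)$. Conversely, every such $L$ arises from some basis when the Cameron--Martin space is infinite-dimensional. Indeed, stacking $L$ on top of $(I_K-L^TL)^{1/2}$ gives $K$ orthonormal columns. The ordinary SRD is $L=I$, and $K>n$ is allowed.

Write $y=\tau\nu$, with $\tau\sim\chi_K$ and $\nu$ uniform on $\mathbb S^{K-1}$. One sample of the hybrid estimator and its variance are
\[
\tilde\varphi=\P(\xi\in A\mid\nu,z),\qquad V_L(A)=\Var\tilde\varphi .
\]
The Monte Carlo variance is $\VMC=q(1-q)$, and we call $G_L(A)=\VMC-V_L(A)$ the \emph{gain}. Let $\tau'$ be an independent copy of $\tau$, and put $\xi'=\tau'L\nu+z$. Given $(\nu,z)$, the vectors $\xi$ and $\xi'$ are independent and identically distributed. Hence
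\begin{equation}\label{eq:replica}
V_L(A)=\P(\xi\notin A,\ \xi'\notin A)-q^2,\qquad
G_L(A)=\E[\tilde\varphi(1-\tilde\varphi)]=\P(\xi\notin A,\ \xi'\in A).
\end{equation}

\subsection{The minimax ratio}
Define
\[
\Q(n,q)=\sup_{A\in\mathcal C(n,q)}\ \inf_{K,L}\ \frac{V_L(A)}{\VMC},
\]
and, for $\beta\ge0$,
\begin{equation}\label{eq:J}
J(\beta)=\max_{0\le w<1}\Big\{w\beta+\tfrac12\log(1-w^2)\Big\}
=\frac{\sqrt{1+4\beta^2}-1}2-\frac12\log\frac{\sqrt{1+4\beta^2}+1}2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $0<q\le1/4$ and $\ell=\log(1/q)$.
\begin{enumerate}
\item[(a)] It holds that
\[
\Big|\Q(n,q)-2\Phi\Big(-\frac{\ell}{\sqrt n}\Big)\Big|\le C\,\frac{\log n}{\sqrt n}.
\]
\item[(b)] If $n\to\infty$, $\ell/\sqrt n\to\infty$ and $\ell=O(n)$, then
\[
\log\Q(n,q)=-(1+o(1))\,nJ(\ell/n).
\]
\item[(c)] It holds that
\[
c\min\Big\{1,\frac{\log(n/q)}{\sqrt n}\Big\}\le1-\Q(n,q)\le C\min\Big\{1,\frac{\log(n/q)}{\sqrt n}\Big\}.
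\]
\end{enumerate}
All lower bounds on $\Q$ are attained by Example~\ref{ex:orthant}. The upper bounds on $\Q$ are attained by $L=I$ in (a) and (b), and by either $L=I$ or a splitting with $K=1$ in (c).
\end{theorem}

Since the orthant has $n$ facets, the theorem is unchanged if the supremum is restricted to intersections of $n$ half-spaces. Part (c) with fixed $q$ shows that the error term in (a) has the right order. Parts (a) and (b) say that, to leading order, optimizing the subspace guarantees no more than the ordinary SRD on the span of the constraints.

\section{Variance analysis for half-spaces}
We first show that half-spaces are the worst sets for the ordinary SRD. We then estimate how much an arbitrary splitting can gain on a half-space.

\subsection{The worst case for the ordinary SRD}
Let $H=\{x\in\R^n:x_1\le b\}$. Every half-space containing a set $A\in\mathcal C(n,q)$ has probability at least $1-q$. It therefore has the form $\{\ip ax\le h\}$ with $|a|=1$ and $h\ge b$. In particular, $A$ contains the centered ball of radius $b$.

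The second assertion below is the inequality of Landau and Shepp \cite{LS}. We include it because it is needed later and follows from the same argument.

\begin{theorem}\label{thm:half}
Every $A\in\mathcal C(n,q)$ satisfies $V_I(A)\le V_I(H)$. Moreover,
\begin{equation}\label{eq:LS}
\P(\xi\notin tA)\le\bPhi(tb)\le q\,e^{-(t-1)b^2}\qquad\text{for }t\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $U_r=\{v\in\mathbb S^{n-1}:rv\notin A\}$ and $\mu_A(r)=\P(\nu\in U_r)$, and define $\mu_H$ in the same way. We claim that $\mu_A(r)>\mu_H(r)$ implies $\mu_A(r')\ge\mu_H(r')$ for all $r'>r$.

The hypothesis forces $U_r\ne\varnothing$, so $r>b$. Put $\theta(h)=\arccos(h/r')-\arccos(h/r)$. This function increases on $[0,r]$, since its derivative is $(r^2-h^2)^{-1/2}-(r'^2-h^2)^{-1/2}$. Given $v\in U_r$, choose a half-space $\{\ip ax\le h\}\supset A$ with $|a|=1$ and $\ip a{rv}>h\ge b$. The angle between $v$ and $a$ is less than $\arccos(h/r)$. If $v'$ is within angle $\theta(b)\le\theta(h)$ of $v$, its angle with $a$ is less than $\arccos(h/r')$, and so $v'\in U_{r'}$. Thus $U_{r'}$ contains the $\theta(b)$-neighborhood of $U_r$.

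By the L\'evy--Schmidt isoperimetric inequality \cite[Ch.~1]{LT}, caps have the smallest neighborhoods among subsets of the sphere with given measure. The set $U_r$ has larger measure than a cap of angular radius $\arccos(b/r)$. Hence $U_{r'}$ has at least the measure of a cap of radius $\arccos(b/r')$, which proves the claim.

Consequently, $\mu_A-\mu_H$ changes sign at most once, from negative to positive. Also $\E\mu_A(\tau)=\E\mu_H(\tau)=q$. For every bounded nonincreasing function $w$, it follows that
\begin{equation}\label{eq:cross}
\E[w(\tau)\mu_A(\tau)]\le\E[w(\tau)\mu_H(\tau)],
\end{equation}
as one sees by subtracting from $w$ its value at the sign change.

The sets $U_r$ increase with $r$, so
\[
\P(\xi\notin A,\ \xi'\notin A)=\E\,\mu_A(\min\{\tau,\tau'\})=2\,\E\big[(1-F_{\chi_n}(\tau))\,\mu_A(\tau)\big].
\]
The first assertion follows from \eqref{eq:replica} and \eqref{eq:cross}. For the second, take $w(r)=t^ne^{-(t^2-1)r^2/2}$, which is the density of $\tau/t$ relative to that of $\tau$, and use \eqref{eq:mills}.
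\end{proof}

\subsection{A half-space under an arbitrary splitting}
The variance on a half-space is governed by
\[
T_K(u)=\P(\chi_K^2-\chi_{K-1}^2>u),\qquad u\ge0,
\]
where the two chi-squared variables are independent and $\chi_0^2=0$. We begin with estimates for this function.

\begin{lemma}\label{lem:T}
For all $K\ge1$ and $u\ge0$,
\begin{gather}
\big|T_K(u)-\bPhi\big(u/(2\sqrt K)\big)\big|\le C/\sqrt K,\label{eq:BE}\\
c\,e^{-KJ(u/2K)-11u/\sqrt K}\le T_K(u)\le\sqrt2\,e^{-KJ(u/2K)}.\label{eq:cramer}
\end{gather}
\end{lemma}

\begin{proof}
The difference is a sum of $2K-1$ independent signed squares of standard normals, with mean $1$ and variance $4K-2$. The Berry--Esseen theorem gives \eqref{eq:BE}. For $0\le w<1$, Markov's inequality gives
\[
T_K(u)\le e^{-wu/2}(1-w)^{-K/2}(1+w)^{-(K-1)/2},
\]
which yields the upper bound in \eqref{eq:cramer}.

For the lower bound, we have $T_K(u)\ge\P(S-S'>u)$ with independent $S,S'\sim\chi_K^2$. Let $w$ be the maximizer in \eqref{eq:J} for $\beta=u/2K$, so that $w/(1-w^2)=u/2K$. Tilt the law by $e^{w(S-S')/2}$. Under the tilted law $\tilde\P$, the variables $S$ and $S'$ are scaled by $(1-w)^{-1}$ and $(1+w)^{-1}$. Hence $U=S-S'-u$ is centered, with standard deviation $s\le2\sqrt K/(1-w)$.

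The variable $U$ is a sum of independent multiples of centered $\chi_1^2$ variables, which have kurtosis $15$. Thus $\tilde\E U^4\le15s^4$. H\"older's inequality gives $\tilde\E U_+=\frac12\tilde\E|U|\ge s/\sqrt{60}$, and Cauchy--Schwarz then gives $\tilde\P(U>0)\ge1/60$. By Chebyshev's inequality, $\tilde\P(0<U\le11s)\ge1/120$. Undoing the tilt,
\[
\P(U>0)=e^{-KJ(u/2K)}\,\tilde\E\big[e^{-wU/2}\mathbf 1_{\{U>0\}}\big]\ge\tfrac1{120}\,e^{-KJ(u/2K)-11ws/2}.
\]
Finally, $ws/2\le\sqrt K\,w/(1-w)\le u/\sqrt K$.
\end{proof}

Fix a splitting and a unit vector $a$, and put
\[
X=\ip a\xi,\qquad X'=\ip a{\xi'},\qquad\alpha=|L^Ta|^2\in[0,1].
\]
Thus $\alpha$ is the fraction of the variance of $X$ that the subspace captures. The next lemma estimates the probability that a violation of $X\le t$ survives a resampling of the radius. We write $\eta(u)=2\Phi(u)-1$, which is increasing and concave on $[0,\infty)$.

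\begin{lemma}\label{lem:pi}
Let $t\ge2/3$. The probability $\pi_K(\alpha,t)=\P(X'>t\mid X>t)$ depends only on $K$, $\alpha$ and $t$, and satisfies
\begin{align}
\pi_K(1,t)&\le2T_K(t^2),\label{eq:pi1}\\
\pi_K(\alpha,t)&\ge c\,T_K\big((\sqrt\alpha\,t+2)^2\big),\label{eq:pi2}\\
1-\pi_K(\alpha,t)&\le\eta\big(\alpha t^2/(2\sqrt K)\big)+C/\sqrt K,\label{eq:pi3}\\
1-\pi_K(\alpha,t)&\le C(\sqrt\alpha\,t+\alpha t^2)/\sqrt K.\label{eq:pi4}
\end{align}
\end{lemma}

\begin{proof}
If $\alpha=0$, then $X'=X$ and there is nothing to prove. Otherwise rotate $\R^K$ so that $L^Ta=\sqrt\alpha\,e_1$. Then $X'-X$ has the sign of $(\tau'-\tau)y_1$, which is almost surely nonzero. By exchangeability,
\[
\P(X>t,\ X'>t)=2\,\P(X>t,\ X'>X).
\]
Let $X_t$ have the law of $X$ given $X>t$, and let $W$ be an independent standard normal. Given $X>t$, the coordinate $y_1$ has the law of $Y=\sqrt\alpha\,X_t+\sqrt{1-\alpha}\,W$. The variables $y_2,\dots,y_K,\tau'$ are independent of $(X,y_1)$, so $\P(\tau'>\tau\mid X,y_1)=T_K(y_1^2)$. Therefore
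\begin{equation}\label{eq:omega}
\pi_K(\alpha,t)=\E[1-\omega(Y)],\qquad\omega(s)=\sgn(s)\big(1-2T_K(s^2)\big).
\end{equation}
Note that $1-\omega\ge0$, and that $1-\omega(s)=2T_K(s^2)$ for $s>0$.

For $\alpha=1$ we have $Y>t$, which gives \eqref{eq:pi1}. By \eqref{eq:mills}, the event $\{X_t\le t+1,\ 0<W<1\}$ has probability at least $c$. On this event $0<Y\le\sqrt\alpha\,t+2$, which gives \eqref{eq:pi2}.

Again by \eqref{eq:mills}, $\E X_t^2=1+t\Phi'(t)/\bPhi(t)\le t^2+2$, and so $\E Y^2\le\alpha t^2+2$. By \eqref{eq:BE}, $\omega(s)\le\eta(s^2/(2\sqrt K))+C/\sqrt K$ for all $s$. Jensen's inequality and the Lipschitz continuity of $\eta$ give \eqref{eq:pi3}.

It remains to prove \eqref{eq:pi4}. By \eqref{eq:BE}, the jump of $\omega$ at zero has size at most $C/\sqrt K$. Elsewhere $|\omega'(s)|\le C(1+|s|)/\sqrt K$. For $K\ge2$ this holds because the density of $\chi_K^2$ is at most $C/\sqrt K$, and for $K=1$ because $T_1(s^2)=2\bPhi(|s|)$.

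Let $X_0$ be a further independent standard normal, and put $Y_0=\sqrt\alpha\,X_0+\sqrt{1-\alpha}\,W$ and $Z=Y-Y_0$. Then $Y_0$ is standard normal and $\omega$ is odd, so $\E\,\omega(Y_0)=0$. Moreover, $\E Z^2\le C\alpha t^2$ and
\[
|\omega(Y)-\omega(Y_0)|\le\frac C{\sqrt K}\Big(|Z|\,(1+|Y_0|+|Z|)+\mathbf 1_{\{YY_0\le0\}}\Big).
\]
Suppose $\alpha\le1/2$. Given $(X_t,X_0)$, the event $YY_0\le0$ confines $W$ to an interval of length at most $\sqrt2\,|Z|$. Hence it has probability at most $C\sqrt\alpha\,t$. For $\alpha>1/2$ the same bound is trivial. Taking expectations proves \eqref{eq:pi4}.
\end{proof}

\section{Bounds over all subspaces}\label{sec:minimax}
We now prove Theorem~\ref{thm:main}. We first reduce the orthant to its facets and then treat the three parts in turn.

\subsection{Reduction of the orthant to its facets}
Let $O=(-\infty,b_n]^n$ be as in Example~\ref{ex:orthant}, and put $m=n\bPhi(b_n)$. From $(1-m/n)^n=1-q$ and \eqref{eq:mills} we get
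\begin{equation}\label{eq:m}
q\le m\le\frac q{1-q},\qquad b_n\ge b,\qquad b_n^2\le2\lambda .
\end{equation}
Fix any splitting, and set
\[
\alpha_j=|L^Te_j|^2,\qquad\bar\pi=\frac1n\sum_{j=1}^n\pi_K(\alpha_j,b_n),\qquad\bar\alpha=\min\{1,K/n\}.
\]
The singular values of $L$ are at most one. Hence
\begin{equation}\label{eq:trace}
\frac1n\sum_{j=1}^n\alpha_j\le\bar\alpha,\qquad\text{where}\quad\frac{\bar\alpha}K\le\frac1n\quad\text{and}\quad\frac{\bar\alpha}{\sqrt K}\le\sqrt{\frac{\bar\alpha}n}.
\end{equation}

If $\xi\notin O$ and $\xi'\in O$, then $\xi_j>b_n\ge\xi_j'$ for some $j$. By \eqref{eq:replica} and a union bound, $G_L(O)\le m(1-\bar\pi)$. Thus
\begin{equation}\label{eq:union}
1-\frac{V_L(O)}{\VMC}\le\frac{1-\bar\pi}{(1-q)^2}\le(1+4q)(1-\bar\pi).
\end{equation}
Next, any two of the events $\{\xi_j>b_n,\ \xi_j'>b_n\}$ intersect with probability at most $\bPhi(b_n)^2$. Bonferroni's inequality and \eqref{eq:replica} give $V_L(O)\ge m\bar\pi-m^2/2-q^2$, and therefore
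\begin{equation}\label{eq:bonf}
V_L(O)/\VMC\ge\bar\pi-2q.
\end{equation}
Finally, averaging \eqref{eq:pi4} over $j$ and using \eqref{eq:m} and \eqref{eq:trace} gives
\begin{equation}\label{eq:crude}
1-\bar\pi\le C\,\frac{\sqrt\lambda+\lambda\sqrt{\bar\alpha}}{\sqrt n}\le C\,\frac\lambda{\sqrt n}.
\end{equation}

In the other direction, Theorem~\ref{thm:half}, \eqref{eq:replica} and \eqref{eq:pi1} show that every $A\in\mathcal C(n,q)$ satisfies
\begin{equation}\label{eq:upper}
\frac{V_I(A)}{\VMC}\le\frac{\pi_n(1,b)-q}{1-q}\le\pi_n(1,b)\le2T_n(b^2).
\end{equation}

\subsection{The transition at $\ell\asymp\sqrt n$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By enlarging $C$, we may assume that $n$ exceeds any fixed constant. Put $\kappa=\ell/\sqrt n$ and $\epsilon_n=\log n/\sqrt n$.

By \eqref{eq:upper} and \eqref{eq:BE}, $\Q\le2\bPhi(b^2/(2\sqrt n))+C/\sqrt n$. If $\ell\le n$, then \eqref{eq:b} shows that $b^2/(2\sqrt n)$ is within $C\epsilon_n$ of $\kappa$. If $\ell>n$, then $b^2/(2\sqrt n)\ge c\sqrt n$. In both cases $\Q\le2\bPhi(\kappa)+C\epsilon_n$.

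For the lower bound, \eqref{eq:crude} and $q\ell\le1$ give $4q(1-\bar\pi)\le C\epsilon_n$. By \eqref{eq:union}, it suffices to show that every splitting satisfies
\begin{equation}\label{eq:goal}
1-\bar\pi\le\eta(\kappa)+C\epsilon_n.
\end{equation}
If $\kappa\ge\sqrt{\log n}$, then $\eta(\kappa)\ge1-n^{-1/2}$ and \eqref{eq:goal} is immediate. Assume that $\kappa<\sqrt{\log n}$.

If $K\ge n/\log^2n$, we average \eqref{eq:pi3} over $j$. Concavity of $\eta$, \eqref{eq:m} and \eqref{eq:trace} give
\[
1-\bar\pi\le\eta(\lambda/\sqrt n)+C\epsilon_n.
\]
This implies \eqref{eq:goal}, because $\lambda/\sqrt n=\kappa+\epsilon_n$.

If $K<n/\log^2n$, then $\sqrt{\bar\alpha}\le1/\log n$. Since $\sqrt\lambda\le\log n+\lambda/\log n$, the first bound in \eqref{eq:crude} gives
\[
1-\bar\pi\le C\epsilon_n+\frac{C\kappa}{\log n}\le C\epsilon_n+\frac{C\min\{1,\kappa\}}{\sqrt{\log n}}.
\]
For large $n$, the last term is at most $\frac12\min\{1,\kappa\}\le\eta(\kappa)$. This proves \eqref{eq:goal}.
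\end{proof}

\subsection{The exponential rate for rare failures}
We need some properties of $J$. Its derivative is the inverse of the convex increasing function $w\mapsto w/(1-w^2)$. Hence $J'$ is increasing and concave, with values in $[0,1)$, and $J(0)=J'(0)=0$. It follows that $J$ is convex, increasing and $1$-Lipschitz, and that
\begin{equation}\label{eq:Jscale}
J(t\beta)\le t^2J(\beta)\qquad\text{for }t\ge1.
\end{equation}
Also $J(\beta)\sim\beta^2/2$ as $\beta\to0$. On each bounded interval there is therefore a $\delta>0$ with
\begin{equation}\label{eq:Jsize}
\delta\beta^2\le J(\beta)\le(1-\delta)\beta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $E=nJ(\ell/n)$. By the assumptions and \eqref{eq:Jsize}, we have $E\to\infty$, $\ell/\sqrt n=o(E)$ and $E\le(1-\delta)\ell$. Since $b^2/2\sim\ell\sim\lambda$, \eqref{eq:Jscale} gives $nJ(b^2/2n)\sim E\sim nJ(\lambda/n)$. The bound $\log\Q\le-(1+o(1))E$ now follows from \eqref{eq:upper} and \eqref{eq:cramer}.

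For the reverse bound, fix $\epsilon\in(0,1)$ and take any splitting. By \eqref{eq:trace} and Markov's inequality, at least $\epsilon n/2$ indices satisfy $\alpha_j\le(1+\epsilon)\bar\alpha$. For each of them,
\[
(\sqrt{\alpha_j}\,b_n+2)^2\le u:=2(1+\epsilon)^2\bar\alpha\lambda+8/\epsilon.
\]
For every $x\ge0$ we have
\begin{equation}\label{eq:bestK}
KJ(\bar\alpha x/K)\le nJ(x/n).
\end{equation}
For $K\le n$ this holds because $\bar\alpha/K=1/n$. For $K>n$ it follows from convexity and $J(0)=0$. Using the Lipschitz property, \eqref{eq:bestK}, \eqref{eq:Jscale} and \eqref{eq:trace}, we obtain
\[
KJ\Big(\frac u{2K}\Big)\le(1+\epsilon)^4\,nJ\Big(\frac\lambda n\Big)+\frac4\epsilon,\qquad\frac u{\sqrt K}\le\frac{8\lambda}{\sqrt n}+\frac8\epsilon.
\]
Thus \eqref{eq:pi2} and \eqref{eq:cramer} give
\[
\bar\pi\ge\exp\big(-((1+\epsilon)^4+o(1))E\big),
\]
uniformly over splittings. If $(1+\epsilon)^4(1-\delta)<1$, then $q=e^{-\ell}$ is negligible compared with the right-hand side. Hence \eqref{eq:bonf} gives $\log\Q\ge-((1+\epsilon)^4+o(1))E$. Let $\epsilon\to0$.
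\end{proof}

\subsection{The order of the gain at every probability level}
When $q$ is fixed, \eqref{eq:pi4} shows that the ordinary SRD gains only $O(n^{-1/2})$ on a half-space. The additional factor $\log n$ in Theorem~\ref{thm:main}(c) must therefore come from adapting the subspace. Which subspace to use depends on how the probability responds to dilation.

Fix $A\in\mathcal C(n,q)$ and let $\Psi(t)=\P(\xi\in tA)$ for $t>0$. This function is continuous and nondecreasing, and tends to one. The set $\{(t,x):t>0,\ x\in tA\}$ is convex, and marginals of log-concave functions are log-concave \cite{Prekopa}. Hence $\Psi$ is log-concave. Choose $\Lambda>0$ such that
\begin{equation}\label{eq:Lambda}
\Psi(1+1/\Lambda)-\Psi(1)=q/4.
\end{equation}
By \eqref{eq:LS}, $3/4\le e^{-b^2/\Lambda}$, and so
\begin{equation}\label{eq:Lambdalow}
\Lambda\ge3b^2\ge\max\{1,c\ell\}.
\end{equation}
The next lemma shows that the ordinary SRD is effective when $\Lambda$ is large.

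\begin{lemma}\label{lem:radial}
It holds that $G_I(A)\ge c\,q\min\{1,\Lambda/\sqrt n\}$.
\end{lemma}

\begin{proof}
Write $F=F_{\chi_n}$ and $h=n^{-1/2}$. Let $\rho=\sup\{r:r\nu\in A\}\in[b,\infty]$. Then $\Psi(t)=\E F(t\rho)$ and $G_I(A)=\E[F(\rho)(1-F(\rho))]$. For $k\ge0$, put
\[
d_k=F\big((1+(k+1)h)\rho\big)-F\big((1+kh)\rho\big).
\]
Log-concavity gives $\E d_k/\Psi(1+kh)\le\E d_0/\Psi(1)$. Since $\Psi(1)\ge3/4$, we obtain $\E d_k\le\frac43\E d_0$.

Suppose that $\rho\le\sqrt n-6$, so that $n-\rho^2\ge6\sqrt n$. For $1\le t\le1+h$,
\[
\log\frac{f_{\chi_n}((t+h)\rho)}{f_{\chi_n}(t\rho)}
\ge h\big[(n-1)(1-2h)-(1+2h)\rho^2\big]\ge h\big[n-\rho^2-5\sqrt n\big]\ge1.
\]
Integrating over $t$ gives $d_0\le d_1/2$.

If instead $\rho>\sqrt n-6$, then $F(\rho)\ge c_0:=\inf_{k\ge2}F_{\chi_k}(\max\{2/3,\sqrt k-6\})$. The central limit theorem shows that $c_0>0$. In this case $d_0\le1-F(\rho)\le F(\rho)(1-F(\rho))/c_0$.

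Combining the two cases gives $\E d_0\le\frac23\E d_0+G_I(A)/c_0$, that is, $\E d_0\le3G_I(A)/c_0$. By \eqref{eq:Lambda}, $q/4\le\frac43\lceil\sqrt n/\Lambda\rceil\,\E d_0$, and the lemma follows.
\end{proof}

When $\Lambda$ is small, a one-dimensional subspace gives a gain that does not depend on $n$. The proof of the following lemma is given in Appendix~\ref{app:rankone}.

\begin{lemma}\label{lem:rankone}
There is a unit vector $v\in\R^n$ such that the splitting with $K=1$ and $L=v/\sqrt2$ satisfies $G_L(A)\ge e^{-C_0\Lambda}$, where $C_0$ is universal.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The upper bound on $1-\Q$ follows from \eqref{eq:union} and \eqref{eq:crude}. For the lower bound, let $A\in\mathcal C(n,q)$. If $\Lambda\ge(\log n)/(4C_0)$, then $\Lambda\ge c\lambda$ by \eqref{eq:Lambdalow}, and Lemma~\ref{lem:radial} applies. Otherwise $\lambda\le C\log n$ by \eqref{eq:Lambdalow}, and Lemma~\ref{lem:rankone} gives $G_L(A)/\VMC\ge n^{-1/4}\ge c\lambda/\sqrt n$.
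\end{proof}

\section{Results for Gaussian process regression}\label{sec:gpr}
The constraint in Example~\ref{ex:gpr} depends on infinitely many functionals, so Theorem~\ref{thm:main} does not apply to it directly. The trace argument still works, with the number of observations in the role of the dimension.

\begin{proposition}
In Example~\ref{ex:gpr}, let $n\ge2$ and $q\le1/4$. For every orthonormal basis of the posterior Cameron--Martin space and every $K\ge1$, the variance $V$ of hiSRD satisfies
\[
\frac V{\VMC}\ge1-C\,\frac{\log^{3/2}(n/q)}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
After scaling and a change of sign, the posterior consists of $n$ independent standard Brownian bridges. The constraint says that their maxima $S_1,\dots,S_n$ are at most some level $t$. We have $\P(S_j>s)=e^{-2s^2}$ and $(1-e^{-2t^2})^n=1-q$. As in \eqref{eq:m}, this gives
\[
e^{-2t^2}\le\frac{4q}{3n},\qquad\frac12\le t\le\sqrt\lambda.
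\]
The density $4se^{-2s^2}$ of $S_j$ decreases for $s\ge1/2$. It is therefore at most $C\sqrt\lambda\,q/n$ on $[t,\infty)$.

The Cameron--Martin space is the orthogonal sum of $n$ copies of $H_0^1(0,1)$ with the norm $|h|=\|h'\|_{L^2}$, which dominates the supremum norm. The map $y\mapsto\sum_{k\le K}y_k\phi_k$ is an isometry from $\R^K$ into this space. Let $L_1,\dots,L_n$ be its components, and put $a_j=\|L_j\|_{\mathrm{HS}}/\sqrt K$. Then $\sum_ja_j^2=1$, and so $\sum_ja_j\le\sqrt n$.

Let $S_j'$ be the maxima after the radius has been resampled. Then $|S_j-S_j'|\le|\tau-\tau'|\,|L_j\nu|$. For $r\ge2$, the singular value decomposition and Minkowski's inequality give $\||L_jy|\|_r\le\sqrt r\,\|L_j\|_{\mathrm{HS}}$. The left-hand side equals $\|\tau\|_r\,\||L_j\nu|\|_r$, and $\|\tau\|_r\ge\sqrt K$. Hence $\||L_j\nu|\|_r\le\sqrt r\,a_j$. Gaussian concentration gives $\|\tau-\tau'\|_r\le C\sqrt r$. By independence and Markov's inequality,
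\[
\P(|S_j-S_j'|>Cra_j)\le e^{-r}.
\]
Take $r=2\lambda$. The identity \eqref{eq:replica} holds unchanged in infinite dimensions, and gives
\[
\VMC-V\le\sum_{j=1}^n\P(S_j>t\ge S_j')
\le\sum_{j=1}^n\Big(\P(t<S_j\le t+Cra_j)+e^{-r}\Big)
\le\frac{Cq\lambda^{3/2}}{\sqrt n}+\frac{q^2}n.
\]
Dividing by $\VMC\ge3q/4$ completes the proof.
\end{proof}

\section{Conclusions}
The hybrid decomposition removes truncation bias, but the freedom to choose its subspace does not remove the dependence of its variance on dimension. At a fixed failure probability $q\le1/4$, the best subspace can be guaranteed to remove only a fraction of order $\log n/\sqrt n$ of the Monte Carlo variance. A constant fraction can be guaranteed exactly when $\log(1/q)$ is at least of order $\sqrt n$. From that point up to $\log(1/q)=O(n)$, the ordinary SRD on the span of the constraints is minimax to leading order. The leading constant at fixed $q$ remains open, as does the corresponding minimax problem for randomized quasi-Monte Carlo sampling.

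\appendix
\section{Proof of Lemma~\ref{lem:rankone}}\label{app:rankone}
We use two standard results.
\begin{itemize}
\item \emph{Sudakov's minoration} \cite[Ch.~3]{LT}. A compact set $T\subset\R^n$ contains a Euclidean $\delta$-net $\mathcal N$ with $\log|\mathcal N|\le C\delta^{-2}(\E\max_{a\in T}\ip a\xi)^2$.
\item \emph{Hypercontractivity} \cite[Ch.~5]{Janson}. A polynomial $P$ of degree at most $d$ satisfies $\|P(\xi)\|_r\le(r-1)^{d/2}\|P(\xi)\|_2$ for $r\ge2$.
\end{itemize}
In this appendix, $g$ denotes the indicator of $\R^n\setminus A$. For a unit vector $v$, put
\[
\mathcal I(v)=\E\Var\big(g(\xi)\mid\xi-\ip v\xi v\big),\qquad\mathcal I_*=\sup_{|v|=1}\mathcal I(v).
\]

\emph{Step 1: $G_L(A)\ge c\,\mathcal I(v)$ for $L=v/\sqrt2$.}
In this splitting, $\ip v\xi=X:=(y+W)/\sqrt2$ with independent standard normals $y$ and $W$. The estimator conditions on $\sgn y$, on $W$, and on the component of $\xi$ orthogonal to $v$. After fixing that component, it suffices to show that
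\[
\E\Var\big(h(X)\mid\sgn y,W\big)\ge c\Var h(X)
\]
for all square-integrable $h$. Equivalently, the operator $h\mapsto\E[h(X)\mid\sgn y,W]$ must have norm less than one on centered functions.

Relative to the product of the marginal laws, the kernel of this operator is at most twice the Mehler kernel with correlation $1/\sqrt2$, which is square integrable. The operator is therefore compact and attains its norm on centered functions. If that norm were one, some nonzero centered $h(X)$ would be a function of $(\sgn y,W)$. Then $h$ would be almost everywhere constant on $(s,\infty)$ for almost every $s$, and hence constant. This is a contradiction.

\emph{Step 2: a Lipschitz function correlated with $g$.}
Let $T=\{a:\ip ax\le1\text{ for all }x\in A\}$ and $\psi(x)=\max_{a\in T}\ip ax$. Then $tA=\{\psi\le t\}$ for $t>0$, and $T$ lies in the ball of radius $1/b\le3/2$. Almost everywhere, $\nabla\psi(x)\in T$ and $\ip x{\nabla\psi(x)}=\psi(x)$. From now on all functions are evaluated at $\xi$. By \eqref{eq:LS},
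\[
\E[\psi g]\le Cq,\qquad\E\psi\le C.
\]
Put $f=\min\{1,\Lambda(\psi-1)_+\}$ and $S=\{1<\psi<1+1/\Lambda\}$. Then $0\le f\le g$, $\P(S)\le q$, and $\nabla f=\Lambda\mathbf 1_S\nabla\psi$ almost everywhere. By \eqref{eq:Lambda}, $\E f\ge3q/4$. Hence
\begin{equation}\label{eq:cov}
\operatorname{Cov}(f,g)=(1-q)\,\E f\ge9q/16.
\end{equation}

Let $\psi_\epsilon$ be a mollification of $\psi$. It is convex and $f\ge0$, so Gaussian integration by parts gives
\[
\E\ip{\nabla f}{\nabla\psi_\epsilon}=\E\big[f\,(\ip\xi{\nabla\psi_\epsilon}-\Delta\psi_\epsilon)\big]\le\E\big[f\ip\xi{\nabla\psi_\epsilon}\big].
\]
As $\epsilon\to0$, the gradients $\nabla\psi_\epsilon$ converge boundedly and almost everywhere to $\nabla\psi$. Thus
\begin{equation}\label{eq:energy}
\E|\nabla f|^2=\Lambda\,\E\ip{\nabla f}{\nabla\psi}\le\Lambda\,\E[f\psi]\le C\Lambda q.
\end{equation}

\emph{Step 3: restriction to low degrees.}
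Let $f_k$ and $g_k$ be the Hermite components of degree $k$. We have $\sum_kk\|f_k\|_2^2=\E|\nabla f|^2$ and $\sum_k\|g_k\|_2^2=q$. Choose a power of two $D$ with $C_1\Lambda\le D\le2C_1\Lambda$. If the universal constant $C_1\ge2$ is large enough, \eqref{eq:energy} and Cauchy--Schwarz give $\sum_{k\ge D}\E[f_kg_k]\le q/16$.

For $m\in\{1,2,4,\dots,D/2\}$, let $P_m=\sum_{m\le k<2m}g_k/k$. By \eqref{eq:cov},
\begin{equation}\label{eq:blocks}
\frac q2\le\sum_{1\le k<D}\E[f_kg_k]=\sum_m\E\ip{\nabla f}{\nabla P_m}.
\end{equation}
Moreover, for every unit vector $v$,
\begin{equation}\label{eq:Pm}
\E|\nabla P_m|^2\le q/m,\qquad\E\ip v{\nabla P_m}^2\le\mathcal I_*.
\end{equation}
For the second bound, take $v$ as the first coordinate direction, and let $\hat g(\gamma)$ be the orthonormal Hermite coefficients of $g$. The left-hand side equals $\sum_{m\le|\gamma|<2m}\gamma_1|\gamma|^{-2}\hat g(\gamma)^2$, while $\mathcal I(v)=\sum_{\gamma_1\ge1}\hat g(\gamma)^2$.

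\emph{Step 4: discretization of the normals.}
Let $\delta_m=m/(10\Lambda\sqrt D)$. By Sudakov's minoration, $T$ contains a $\delta_m$-net $\mathcal N_m$ with $\log|\mathcal N_m|\le CD^3/m^2$. Replace $\nabla\psi$ by a nearest point of $\mathcal N_m$. By Cauchy--Schwarz and \eqref{eq:Pm}, the resulting error is at most $\Lambda\delta_m\sqrt q\sqrt{q/m}$. Therefore
\[
\E\ip{\nabla f}{\nabla P_m}\le\frac q{10}\sqrt{\frac mD}+\Lambda\,\E\max_{a\in\mathcal N_m}|\ip a{\nabla P_m}|.
\]
The first terms sum over $m$ to at most $q/4$.

Each polynomial $\ip a{\nabla P_m}$ has degree at most $2m$ and $L^2$ norm at most $\frac32\sqrt{\mathcal I_*}$. Hypercontractivity with $r=2+m^{-1}\log|\mathcal N_m|$ gives
\[
\E\max_{a\in\mathcal N_m}|\ip a{\nabla P_m}|
\le\tfrac32|\mathcal N_m|^{1/r}(r-1)^m\sqrt{\mathcal I_*}
\le\Big(\frac{CD}m\Big)^{3m}\sqrt{\mathcal I_*}\le e^{3CD}\sqrt{\mathcal I_*}.
\]
There are at most $D$ values of $m$, and $1\le\Lambda\le D\le2C_1\Lambda$. Substituting into \eqref{eq:blocks} yields $q/4\le e^{C\Lambda}\sqrt{\mathcal I_*}$. By \eqref{eq:Lambdalow}, $q\ge e^{-C\Lambda}$, and so $\mathcal I_*\ge e^{-C\Lambda}$ with a larger constant. Choosing $v$ with $\mathcal I(v)\ge\mathcal I_*/2$ and applying Step~1 proves the lemma. \qed

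\end{document}
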